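# How Many Controls Must Be Averaged When a Minimizer Is Not a Relaxed Minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Palladino and Vinter states that a strong local minimizer which is not a relaxed local minimizer satisfies an abnormal Maximum Principle whose adjoint equation is averaged over the control set. They ask whether the averaging can be removed. We determine how many controls the average must involve, if it is also to reproduce the minimizing trajectory. Our problems have state dimension $n\ge2$, a fixed compact control set, a closed endpoint constraint, no pathwise constraint, and endpoint and running costs independent of the control.

For dynamics of class $C^{1,1}$ in time and state, the optimal number is $n$. For dynamics whose state derivative is merely continuous in state and control, it is $2n-1$. It remains $2n-1$ in every class $C^{1,\alpha}$ with $0<\alpha<1$. The jump is caused by a Goh condition, which holds in the first class and can fail in the others. For Lipschitz dynamics no amount of averaging suffices: a planar example shows that the averaged theorem is false under its published hypotheses.

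## 1. Introduction

We study the problem

$$
(P)\quad\begin{cases}
\text{Minimize } J(x)=g(x(0),x(1))+\int_0^1L(t,x(t))\,dt\\
\text{subject to } \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e.},\\
(x(0),x(1))\in C .
\end{cases}
$$

The state lies in $\mathbb R^n$, the functions $g$ and $L$ are continuous, $U$ is a compact subset of a Euclidean space, and $C$ is closed.

A *process* is a pair $(x,u)$ satisfying the differential equation and the control constraint, and $x$ is then an *ordinary trajectory*. A *relaxed trajectory* solves $\dot x\in\operatorname{co}f(t,x,U)$. Either is *admissible* if its endpoints lie in $C$. An admissible process $(\bar x,\bar u)$ is a *strong local minimizer* if it minimizes $J$ among admissible processes with trajectories uniformly near $\bar x$. We say that there is a *Type A gap* at $\bar x$ if, in addition, $\bar x$ is a uniform limit of admissible relaxed trajectories of strictly lower cost.

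The connection between gaps and abnormal multipliers goes back to Warga [12, 13]. Palladino and Vinter [10, Thm. 2.1(b)] state that, for $L=0$ and dynamics Lipschitz in $x$, a Type A gap implies an abnormal Maximum Principle with the adjoint inclusion

$$
-\dot p(t)\in\operatorname{co}\bigcup_{u\in U}\partial_x\big(p(t)\cdot f(t,\bar x(t),u)\big). \tag{1}
$$

They leave open whether the single control $\bar u(t)$ can be used instead.

For differential inclusions, a gap is known to imply an abnormal Hamiltonian inclusion [7, 9]. For continuously differentiable dynamics, that inclusion expresses $\dot{\bar x}$ and $-\dot p$ as averages with respect to the same measure on the maximizing controls. Carathéodory's theorem reduces this measure to $2n$ points. Fusco and Motta [5] carried the averaged relation over to more general extensions. Motta, Palladino and Rampazzo [8] obtained Lie bracket conditions at Type A gaps for impulsive extensions, with closeness measured in the $L^1$ distance between controls. In the present setting only the trajectories converge, and the controls may oscillate.

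We find the least number of controls that is always sufficient, for $n\ge2$:

| Dynamics | Number of controls |
|---|---|
| $C^{1,1}$ in $(t,x)$, uniformly in $u$ | exactly $n$, even for polynomial data |
| $f_x$ continuous in $(x,u)$ | exactly $2n-1$, even for $C^{1,\alpha}$ dynamics, $0<\alpha<1$ |
| Lipschitz in $x$, as in [10] | no number suffices, and (1) itself can fail |

The lower bound $2n-1$ uses a running cost. With $L=0$ it yields the lower bound $2n-3$ (Section 6). The other two examples have $L=0$.

The first two rows differ for a geometric reason. The vectors being averaged are the pairs $(f,f_x^Tp)\in\mathbb R^{2n}$. For $C^{1,1}$ dynamics we show that their differences can be confined to an isotropic subspace, which has dimension at most $n$. This follows from a bound on the index of a second variation, which survives weak convergence of the controls. Below $C^{1,1}$, the dynamics can penalize deviations more strongly than any quadratic function. This allows us to stabilize arbitrarily fast cycles through $2n-1$ controls.

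*Notation.* We write $d_C$ for the distance to $C$, $N_C$ for the limiting normal cone, and $\partial_x$ for the limiting subdifferential in $x$; see [11]. The supremum norm is $\|\cdot\|$. The letter $K$ denotes constants that may change from line to line.

## 2. Conditions for a Type A Gap

We use the following hypotheses.

**(H1):** $f$ is measurable in $t$ and differentiable in $x$. Both $f$ and $f_x$ are continuous in $(x,u)$ and bounded on bounded sets.

**(H2):** $f$ is differentiable in $(t,x)$. Both $f$ and $D_{t,x}f$ are continuous, and $D_{t,x}f$ is Lipschitz in $(t,x)$ on bounded sets, uniformly in $u$.

An *abnormal pair* for $\bar x$ consists of a nonzero absolutely continuous arc $p$ and a measurable family $\mu=(\mu_t)$ of probability measures on $U$ such that

(i) $\dot{\bar x}(t)=\int f(t,\bar x(t),u)\,\mu_t(du)$ a.e.,

(ii) $-\dot p(t)=\int f_x^T(t,\bar x(t),u)\,p(t)\,\mu_t(du)$ a.e.,

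(iii) $(p(0),-p(1))\in N_C(\bar x(0),\bar x(1))$,

(iv) $p(t)\cdot\dot{\bar x}(t)=\max_{u\in U}p(t)\cdot f(t,\bar x(t),u)$ a.e.

By (ii), $p$ never vanishes. By (i) and (iv), every point of $\operatorname{supp}\mu_t$ attains the maximum in (iv). We call $(p,\mu)$ a *$k$-point* pair if $\mu_t=\sum_{j=1}^k\lambda_j(t)\delta_{u_j(t)}$ with measurable $\lambda_j\geq0$ and $u_j$.

**Theorem 2.1.** *Suppose that (P) has a Type A gap at $\bar x$.*

*(a) Under (H1), there is a $(2n-1)$-point abnormal pair.*

*(b) Under (H2), there is an $n$-point abnormal pair which also satisfies the Goh condition*

(v) $\;p(t)\cdot\big[f_t(u)-f_t(u')+f_x(u)f(u')-f_x(u')f(u)\big]=0$ *for all $u,u'\in\operatorname{supp}\mu_t$, a.e.*

*In (v), the omitted arguments are $(t,\bar x(t))$.*

**Comments:**

(1) The relaxed processes of [10] mix $n+1$ controls. Under (H2), therefore, some relaxed process with trajectory $\bar x$ satisfies the usual relaxed Maximum Principle in abnormal form.

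(2) If (i) is dropped, as it is in (1), then $n$ points suffice already under (H1). This is proved at the end of Section 5.1.

## 3. Lower Bounds

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $(\mathrm{H2})_\omega$ denote (H2) with the Lipschitz condition replaced by continuity with modulus $K\omega$. It implies (H1).

**Theorem 3.1.** *Let $n\ge2$ and $C=\{(x^0,x^1):x^0=x^1\}$.*

*(a) There is a problem with finite $U$, autonomous polynomial $f$, polynomial $g$ and $L=0$, which has a Type A gap at $\bar x\equiv0$ and has the following property. For every abnormal pair, $\operatorname{supp}\mu_t$ has at least $n$ points for a.e. $t$. This remains true if (i) is dropped.*

*(b) Let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\downarrow0$. There is a problem with finite $U$, $f$ satisfying $(\mathrm{H2})_\omega$, and $g,L\in C^\infty$, which has a Type A gap at $\bar x\equiv0$ and has the following property. For every abnormal pair, $\operatorname{supp}\mu_t$ has at least $2n-1$ points for a.e. $t$, and (v) fails.*

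**Theorem 3.2.** *There is a problem with $n=2$, $L=0$, $g$ linear, $C$ a linear subspace, and $f$ autonomous and locally Lipschitz in $(x,u)$, which has a Type A gap at which no nonzero arc $p$ satisfies (1), (iii) and (iv).*

**Comments:**

(1) Thm. 3.1(a) answers the question of [10] negatively, and shows that Thm. 2.1(b) gives the largest possible reduction.

(2) Conditions (i)–(v) involve only $f$ and its first derivatives along $\bar x$. Keep $U$ and $C$ from Thm. 3.1(b), and take any dynamics satisfying (H2) with the same first-order data along $\bar x$. By Thm. 2.1(b), no choice of $g$ and $L$ then produces a Type A gap at $\bar x$. Thus (v) excludes gaps that the first-order conditions cannot exclude.

(3) Thm. 3.2 contradicts [10, Thm. 2.1(b)] and its state-constrained version [10, Thm. 3.1(b)]. It does not affect the Type B theorems of that paper. Under (H1), relation (1) is valid, by Thm. 2.1(a).

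## 4. Two Examples

Both examples use the constraint $x(0)=x(1)$, for which (iii) reads $p(0)=p(1)$. Both borrow from [10, Section 4] the device of a family of relaxed equilibria from which a squared state variable excludes ordinary trajectories.

### 4.1. The example for Thm. 3.1(a)

Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $v_1,\dots,v_n$ be unit vectors forming a regular simplex centred at $0\in\mathbb R^{n-1}$, and put $U=\{0,v_1,\dots,v_n\}$. Take

$$
\dot y=u,\qquad \dot z=u\cdot y+|y|^2+(1-|u|^2)z .
$$

The cost is $-w(0)$, where $w=z-|y|^2/2$. Note that $\dot w=|y|^2+(1-|u|^2)z$.

Suppose an admissible process has $w(0)>0$. While $w>0$ we have $z>0$ and $\dot w\ge0$, so $w$ is positive and nondecreasing. Since $w(1)=w(0)$, it follows that $\dot w=0$ a.e. Hence $y\equiv0$, so $u=0$ a.e. This gives $\dot w=z>0$, a contradiction.

So $(\bar x,\bar u)\equiv(0,0)$ is a global minimizer. Mixing the $v_j$ equally gives the admissible relaxed trajectories $x\equiv(0,r)$, $r>0$, of cost $-r$. There is therefore a Type A gap.

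Let $p=(p_y,p_z)\ne0$ and $\mu$ satisfy (ii)–(iv). By (iv), $p_y\cdot v_j\le0$ for all $j$, so $p_y\equiv0$. Then (ii) becomes

$$
0=p_z\int u\,\mu_t(du),\qquad -\dot p_z=\mu_t(\{0\})\,p_z .
$$

Since $p_z(0)=p_z(1)\neq0$, we have $\mu_t(\{0\})=0$ a.e. The first equation now forces $\mu_t(\{v_j\})=1/n$ for every $j$. ∎

### 4.2. The example for Thm. 3.2

Let $x=(y,z)\in\mathbb R^2$ and $u=(s,r)\in[-1,1]\times[0,1]$. Minimize $-z(0)$ subject to

$$
\dot y=s,\qquad \dot z=y^2+\min\{z,\ |z-r|+1-s^2\}.
$$

If an admissible process has $z(0)>0$, then $z$ is nondecreasing, and hence constant. So $y\equiv0$ and $s=0$ a.e. But $|z-r|+1\ge z$, so $\dot z=z>0$, a contradiction. Thus $\bar x\equiv0$, with $\bar u\equiv0$, is a global minimizer. Mixing the controls $(\pm1,r)$ equally gives the admissible relaxed trajectory $(0,r)$ of cost $-r$. So there is a Type A gap.

For each fixed $u$, the minimum in the dynamics equals $z$ near $z=0$. This is clear if $r+1-s^2>0$, and otherwise the minimum is $\min\{z,|z|\}=z$. Hence (1) gives $-\dot p_z=p_z$, and (iii) forces $p_z\equiv0$. Condition (iv) forces $p_y\equiv0$. ∎

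The step of [10] that fails here is the passage to the limit in its Section 5.2. The right side of (1), as a function of $x$, need not have closed graph. In the example it contains $0$ at $x=(0,r)$ for $0<r\le1$, but equals $\{(0,p_z)\}$ at $x=0$.

## 5. Proofs

### 5.1. Proof of Thm. 2.1

The proof uses three known devices. Treating a change of time as a control is due to Dubovitskii and Milyutin [2]. Applying Ekeland's principle [3] to a root of a distance is familiar from higher-order inverse mapping theorems [4]. Deducing Goh's condition [6] from an index bound is classical [1, Ch. 20].

After multiplying $f$ by a smooth cutoff in $x$, we may assume that the bounds in (H1) or (H2) are global.

**Step 1: A variational inequality.** In case (a), let $\Sigma=\{1\}$. In case (b), let

$$
\Sigma=\Big\{\sigma\in L^\infty(0,1):\ \tfrac12\le\sigma\le2,\ \int_0^1\sigma=1\Big\}.
$$

Let $\mathcal M$ be the set of triples $a=(x^0,v,\sigma)$, where $x^0\in\mathbb R^n$, $v$ is a measurable control, and $\sigma\in\Sigma$. It is complete in the metric

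$$
D(a,a')=|x^0-x^{0\prime}|+\operatorname{meas}\{v\ne v'\}+\|\sigma-\sigma'\|.
$$

Put $T(s)=\int_0^s\sigma$. Let $x_a$ be the ordinary trajectory with initial state $x^0$ and control $v\circ T^{-1}$, and let $e(a)=(x_a(0),x_a(1))$. The arc $x_a\circ T$ solves $y'=\sigma f(T,y,v)$. Gronwall's inequality and the boundedness of $f$ give $\|x_a-x_{a'}\|\le KD(a,a')$.

Take admissible relaxed trajectories $\tilde x_i\to\bar x$ with $J(\tilde x_i)<J(\bar x)$, and put $\epsilon_i=1/i$. Since $J$ is continuous and $\bar x$ is a strong local minimizer, for large $i$ there is $\rho_i\in(0,\epsilon_i)$ such that no admissible ordinary trajectory lies within $\rho_i$ of $\tilde x_i$.

Let $\Lambda(a)=\sqrt{d_C(e(a))}$. By the Relaxation Theorem [11, Thm. 2.7.2], there are triples $a^0$ with $\sigma=1$ for which both $\|x_{a^0}-\tilde x_i\|$ and $\Lambda(a^0)$ are arbitrarily small. Ekeland's principle gives $a_i$ with $D(a_i,a^0)\le\Lambda(a^0)/\epsilon_i$ and

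$$
\Lambda(a)\ge\Lambda(a_i)-\epsilon_iD(a,a_i)\qquad\text{for all }a\in\mathcal M. \tag{2}
$$

Write $(x_i,u_i)$, $\sigma_i$, $T_i$ and $e_i$ for the objects associated with $a_i$. By the choice of $a^0$ we can ensure that $\|x_i-\tilde x_i\|<\rho_i$ and $\|\sigma_i-1\|\le1/4$. Then $x_i\to\bar x$, and the numbers $d_i=d_C(e_i)$ are positive and tend to zero.

Let $\hat e_i\in C$ be a nearest point to $e_i$, and put $\nu_i=(\nu_i^0,\nu_i^1)=(e_i-\hat e_i)/d_i$. This is a unit proximal normal to $C$ at $\hat e_i$. For every $e$,

$$
d_C(e)\le|e-\hat e_i|\le d_i+\nu_i\cdot(e-e_i)+\frac{|e-e_i|^2}{2d_i}.
$$

On the other hand, (2) gives $d_C(e(a))\ge d_i-2\epsilon_i\sqrt{d_i}\,D(a,a_i)$. Therefore

$$
-\nu_i\cdot(e(a)-e_i)\le\frac{|e(a)-e_i|^2}{2d_i}+2\epsilon_i\sqrt{d_i}\,D(a,a_i). \tag{3}
$$

**Step 2: An abnormal pair.** Define $p_i$ by

$$
-\dot p_i=f_x^T(t,x_i,u_i)p_i,\qquad p_i(1)=-\nu_i^1.
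$$

Apply (3) to variations of the initial state and to needle variations of $u_i$. A needle of length $\tau$ moves $a_i$ by at most $2\tau$. Letting the size of the variations tend to zero, we obtain

$$
|p_i(0)-\nu_i^0|\le2\epsilon_i\sqrt{d_i},\qquad
\max_{u\in U}p_i\cdot f(t,x_i,u)\le p_i\cdot\dot x_i+4\epsilon_i\sqrt{d_i}\quad\text{a.e.}
$$

Along a subsequence, $p_i\to p$ uniformly, $\nu_i$ converges to a unit vector in $N_C(\bar x(0),\bar x(1))$, and $u_i$ converges to a relaxed control $\mu$ [13, Ch. IV]. The last statement means that

$$
\int_0^1\varphi(t,u_i(t))\,dt\to\int_0^1\!\!\int\varphi(t,u)\,\mu_t(du)\,dt
$$

for every *test function* $\varphi$, that is, every bounded function measurable in $t$ and continuous in $u$.

By (H1), $f(t,x_i(t),\cdot)$ and $f_x(t,x_i(t),\cdot)$ converge uniformly on $U$ for each $t$, with a uniform bound. We may therefore pass to the limit in the integrated state equation, adjoint equation and maximum condition. This shows that $(p,\mu)$ is an abnormal pair.

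**Step 3: An index bound.** In this step and the next, assume (H2). Put

$$
X=(t,x),\qquad F(X,u)=(1,f(t,x,u)),\qquad A=D_XF.
$$

Let $X_i(t)=(t,x_i(t))$, and let $F_i,A_i$ denote values along $(X_i,u_i)$. Define $P_i$ by $-\dot P_i=A_i^TP_i$ and $P_i(1)=(0,p_i(1))$. Its last $n$ components are $p_i$. We may assume that $P_i\to P$ uniformly. Let $K_0$ be the product of $\sup_i\|P_i\|$ and the Lipschitz constant of $A$.

For a test function $\varphi$, define

$$
Q(\varphi)=\int_0^1\Big[\Big(\int\varphi\,A^TP\,d\mu_t\Big)\cdot Y-K_0|Y|^2\Big]dt,
$$

where

$$
\dot Y=\Big(\int A\,d\mu_t\Big)Y+\int\varphi F\,d\mu_t,\qquad Y(0)=0,
$$

and $A,F$ are evaluated at $(t,\bar x(t),u)$.

*Claim: given test functions $\varphi_1,\dots,\varphi_{n+2}$, there is a unit vector $c\in\mathbb R^{n+2}$ such that $\varphi_c=\sum_kc_k\varphi_k$ satisfies $Q(\varphi_c)\le0$.*

For a unit vector $c^i$, put $w_i(t)=\varphi_{c^i}(t,u_i(t))$ and solve

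$$
\dot Y_i=A_iY_i+w_iF_i,\qquad Y_i(0)=0.
$$

The requirement $Y_i(1)=0$ imposes $n+1$ linear conditions on $c^i$, so we can choose $c^i$ to satisfy it. Its first component says that $\int_0^1w_i=0$.

Put $s=\sqrt{\epsilon_id_i}$. Let $a$ be obtained from $a_i$ by replacing $\sigma_i$ with $\sigma_i(1+s\,w_i\circ T_i)$. For large $i$ we have $a\in\mathcal M$ and $D(a,a_i)=O(s)$. With $\tau(t)=\int_0^t(1+sw_i)$, the arc $X'(t)=(\tau(t),x_a(\tau(t)))$ solves

$$
\dot X'=(1+sw_i)F(X',u_i),\qquad X'(0)=X_i(0).
$$

In particular, $\|X'-X_i\|=O(s)$. The remainder $Z=X'-X_i-sY_i$ solves $\dot Z=A_iZ+R$, $Z(0)=0$, where

$$
R=\big[F(X',u_i)-F_i-A_i(X'-X_i)\big]+sw_i\big[F(X',u_i)-F_i\big].
$$

By (H2), $R=O(s^2)$, so $Z=O(s^2)$. Substituting $X'-X_i=sY_i+O(s^2)$ gives

$$
P_i\cdot R\ge s^2\big(w_i\,P_i\cdot A_iY_i-K_0|Y_i|^2\big)-O(s^3).
$$

All these estimates are uniform in $i$.

Since $Y_i(1)=0$ and $\tau(1)=1$, we have $|e(a)-e_i|=|Z(1)|=O(s^2)$ and

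$$
-\nu_i\cdot(e(a)-e_i)=P_i(1)\cdot Z(1)=\int_0^1P_i\cdot R\,dt .
$$

The right side of (3) is $O(s^4/d_i+\epsilon_i\sqrt{d_i}\,s)=s^2\,O(\sqrt{\epsilon_i})$. Dividing by $s^2$ yields

$$
\int_0^1\big(w_i\,P_i\cdot A_iY_i-K_0|Y_i|^2\big)\,dt\le o(1).
$$

Along a further subsequence, $c^i\to c$, and $Y_i$ converges uniformly to the arc $Y$ associated with $\varphi_c$. The left side tends to $Q(\varphi_c)$, which proves the claim.

**Step 4: The Goh condition.** For continuous $\alpha:U\to\mathbb R$, put

$$
a_\alpha(t)=\int\alpha\,A^TP\,d\mu_t,\qquad b_\alpha(t)=\int\alpha F\,d\mu_t .
$$

Let $G_t(u,u')$ denote the left side of (v). For continuous $\alpha$ and $\beta$,

$$
\gamma(t):=a_\alpha\cdot b_\beta-a_\beta\cdot b_\alpha=\iint\alpha(u)\beta(u')\,G_t(u,u')\,\mu_t(du)\mu_t(du').
$$

Let $t_0\in(0,1)$ be a Lebesgue point of $a_\alpha,a_\beta,b_\alpha,b_\beta$. For small $h>0$ and $k=1,\dots,n+2$, set

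$$
\varphi_k(t_0+h\theta,u)=\alpha(u)\sin k\theta+\beta(u)\cos k\theta\qquad(0\le\theta\le2\pi),
$$

and $\varphi_k=0$ at other times.

For a unit vector $c$, let $\Psi_1,\Psi_2$ be the primitives of $\sum c_k\sin k\theta$ and $\sum c_k\cos k\theta$ that vanish at $0$. They also vanish at $2\pi$. Uniformly in $c$ and $\theta$,

$$
Y(t_0+h\theta)=h\big[b_\alpha(t_0)\Psi_1(\theta)+b_\beta(t_0)\Psi_2(\theta)\big]+o(h).
$$

Also $Y=0$ before $t_0$, and $Y=o(h)$ after $t_0+2\pi h$. Hence $\int|Y|^2=o(h^2)$. We have

$$
\int_0^{2\pi}\Psi_j'\Psi_j=0,\qquad \int_0^{2\pi}\Psi_1'\Psi_2=-\int_0^{2\pi}\Psi_2'\Psi_1=\pi\sum_k\frac{c_k^2}{k}.
$$

It follows that

$$
Q(\varphi_c)=\pi h^2\gamma(t_0)\sum_k\frac{c_k^2}{k}+o(h^2),
$$

uniformly in $c$. The claim forces $\gamma(t_0)\le0$. Exchanging $\alpha$ and $\beta$ gives $\gamma(t_0)=0$.

Now let $\alpha,\beta$ range over a countable dense set of continuous functions. For a.e. $t$, the signed measure $G_t\,\mu_t\otimes\mu_t$ vanishes. Since $G_t$ is continuous, (v) follows.

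**Step 5: Counting controls.** Fix a time at which the relations already proved hold. For $u\in\operatorname{supp}\mu_t$, put $\xi_u=(f(u),f_x^T(u)p)$. Put also

$$
\bar\xi=(\dot{\bar x},-\dot p),\qquad E=(0,p),\qquad \mathcal K(t)=\operatorname{co}\{\xi_u:u\in\operatorname{supp}\mu_t\}.
$$

Let $W(t)$ be the span of $E$ and the differences $\xi_u-\xi_{u'}$. Then $\bar\xi\in\mathcal K(t)\subset\bar\xi+W(t)$.

All controls in the support maximize $p\cdot f$. Hence $W(t)\subset p^\perp\times\mathbb R^n$, and $\dim W(t)\le2n-1$.

In case (b), consider the symplectic form $\Omega((b,a),(b',a'))=a\cdot b'-a'\cdot b$. Condition (v) says that

$$
\Omega(\xi_u,\xi_{u'})=p\cdot f_t(u')-p\cdot f_t(u).
$$

So $\Omega$ vanishes on any two of the differences. Moreover,

$$
\Omega(E,\xi_u-\xi_{u'})=p\cdot(f(u)-f(u'))=0.
$$

Thus $W(t)$ is isotropic, and $\dim W(t)\le n$.

Let $k=2n-1$ in case (a) and $k=n$ in case (b). Write

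$$
\{r\in\mathbb R:\bar\xi+rE\in\mathcal K(t)\}=[r^-(t),r^+(t)]\ni0 .
$$

The functions $r^\pm$ are bounded and measurable. Each point $\bar\xi+r^\pm E$ lies on the boundary of $\mathcal K(t)$ in the affine space $\bar\xi+W(t)$. By Carathéodory's theorem, applied in a supporting hyperplane, it is a convex combination of at most $k$ of the $\xi_u$.

By the intermediate value theorem there is $t^*$ with $\int_0^{t^*}r^++\int_{t^*}^1r^-=0$. Let $r=r^+$ before $t^*$ and $r=r^-$ afterwards. Filippov's selection theorem gives measurable convex weights $\lambda_j(t)$ and controls $u_j(t)\in\operatorname{supp}\mu_t$ such that

$$
\bar\xi+rE=\sum_{j=1}^k\lambda_j\xi_{u_j}.
$$

Define

$$
\tilde p(t)=\exp\Big(-\int_0^tr\Big)p(t),\qquad \tilde\mu_t=\sum_{j=1}^k\lambda_j(t)\delta_{u_j(t)}.
$$

This pair satisfies (i) and (ii). It satisfies (iii) because $\tilde p$ and $p$ have the same endpoints. It inherits (iv), and (v) in case (b). This proves the theorem.

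Finally, apply the same reduction to the second components alone, with $W(t)=\mathbb R^n$. This gives an $n$-point pair satisfying (ii)–(iv), as asserted in Comment (2) of Section 2. ∎

### 5.2. Proof of Thm. 3.1(b)

Put $m=n-1$ and $N=2n-1$, and write $x=(y,z)\in\mathbb R^m\times\mathbb R$. Indices $j,l$ are read modulo $N$. We construct relaxed trajectories $x_i\to0$ which cycle through $N$ velocities and have no admissible ordinary trajectory nearby. We then choose a cost which rewards only them.

**Step 1: A cycle.** With $\vartheta=2\pi/N$, define vectors in $\mathbb R^m$ by

$$
v_j=(\sin jk\vartheta)_{k=1}^m,\qquad \ell_j=\Big(\frac4N\sin k\vartheta\,\cos jk\vartheta\Big)_{k=1}^m .
$$

Discrete Fourier orthogonality gives $\sum_j(v_j,\ell_j)=0$ and

$$
\ell_j\cdot v_l-\ell_l\cdot v_j=\frac4N\sum_{k=1}^m\sin k\vartheta\,\sin(l-j)k\vartheta=
\begin{cases}\pm1,&l=j\pm1,\\0,&\text{otherwise.}\end{cases} \tag{4}
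$$

If $\sum_l\lambda_l(v_l,\ell_l)=0$, then (4) gives $\lambda_{j+1}=\lambda_{j-1}$ for all $j$. Since $N$ is odd,

$$
\sum_l\lambda_l(v_l,\ell_l)=0\quad\Longleftrightarrow\quad\text{all }\lambda_l\text{ are equal}. \tag{5}
$$

In particular, the vectors $(v_j,\ell_j)$ span $\mathbb R^{2m}$. Also $v_{j+1}\ne v_j$, since their first components differ by $2\sin(\pi/N)\cos((2j+1)\pi/N)\ne0$.

Let $\eta,q:\mathbb R\to\mathbb R^m$ be continuous, with $\eta'=v_l$ and $q'=\ell_l$ on $(l,l+1)$. Both are $N$-periodic. Put

$$
S_j(\theta)=\min\{1,\operatorname{dist}(\theta,[j,j+1]+N\mathbb Z)\}.
$$

By (4), the functions $\ell_j\cdot\eta-v_j\cdot q$ and $S_j$ have the same derivative.

The linear map $(\eta,q)\mapsto(\ell_j\cdot\eta-v_j\cdot q)_j$ is injective, so its range is the whole zero-sum hyperplane in $\mathbb R^N$. We may therefore choose $\eta(0)$ and $q(0)$ so that $\ell_j\cdot\eta-v_j\cdot q-S_j$ is independent of $j$. Then

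$$
(\ell_j-\ell_l)\cdot\eta-(v_j-v_l)\cdot q=S_j\qquad\text{on }[l,l+1]. \tag{6}
$$

**Step 2: A verification function.** Since $v_l\neq v_{l-1}$, there are symmetric matrices $M(l)$ with

$$
M(l)(v_l-v_{l-1})=\ell_l-\ell_{l-1}.
$$

Interpolate them linearly to an $N$-periodic function $M(\theta)$. On $[l,l+1]$, put $B_j=\ell_j-\ell_l-M(v_j-v_l)$. Then

$$
|B_j|\le KS_j.
$$

Indeed, for $j=l$ both sides vanish. For $j=l\pm1$, the functions $B_j$ and $S_j$ are affine and vanish at the same endpoint, and $S_j$ has slope $\mp1$. For all other $j$, $S_j=1$.

Let $\zeta'=\ell_l\cdot\eta-\kappa$ on $(l,l+1)$, with the constant $\kappa$ chosen so that $\zeta$ is $N$-periodic. For $Y\in\mathbb R^m$ and $\delta=Y-\eta(\theta)$, define

$$
\Phi(\theta,Y)=\zeta(\theta)+q(\theta)\cdot\delta+\tfrac12\,\delta\cdot M(\theta)\delta .
$$

Using (6), we find that for nonintegral $\theta$ and small $|\delta|$,

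$$
\ell_j\cdot Y-\kappa-\Phi_\theta-\Phi_Y\cdot v_j
=S_j+B_j\cdot\delta-\tfrac12\,\delta\cdot M'\delta
\ \ge\ \tfrac12S_j-K|\delta|^2. \tag{7}
$$

Now rescale, with $r_i=4^{-i}$ and $h_i=N^{-i^2}$. Put

$$
x_i(t)=(y_i(t),z_i(t))=\big(h_i\eta(t/h_i),\ r_i+h_i^2\zeta(t/h_i)\big),
$$

$$
\Phi_i(t,y)=r_i+h_i^2\,\Phi(t/h_i,\ y/h_i).
$$

Both are $1$-periodic in $t$, and $x_i\to0$ uniformly.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(1/2,2)$ and equal to $1$ near $1$. The functions $\chi_i(z)=\chi(z/r_i)$ have disjoint supports. From now on $i\ge i_0$, where $i_0$ is so large that

- $\chi_i=1$ near the range of $z_i$;
- $|\partial_t\Phi_i(t,y)|<r_i/4$ for a.e. $t$ and all $y$ with $|y-y_i(t)|\le h_i$.

The second requirement can be met because this derivative is $O(h_i)$.

Let $\Gamma\subset[0,1]\times\mathbb R^n$ be the union of the graphs of the $x_i$ and of $\bar x\equiv0$. It is compact, and the graph of each $x_i$ has positive distance from the rest of $\Gamma$.

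**Step 3: The dynamics.** Let $d$ be the distance to $\Gamma$ in $\mathbb R^{1+n}$. We need a $C^1$ function $\phi\ge0$, whose derivative has modulus $K\omega$, such that

$$
\phi=0\text{ and }D\phi=0\text{ on }\Gamma,\qquad \phi\ge\tfrac14\,d\,\omega(d)\text{ where }d\le1. \tag{8}
$$

A standard dyadic construction provides it. For $\rho=1,\frac12,\frac14,\dots$, mollification gives smooth functions $\psi_\rho$ with values in $[0,1]$, equal to $0$ on $\{d\le\rho/2\}$ and to $1$ on $\{d\ge\rho\}$, with $|D^k\psi_\rho|\le K\rho^{-k}$ for $k=1,2$. Set

$$
\phi=\sum_\rho\rho\,\omega(\rho)\,\psi_\rho.
$$

Then $\phi\le Kd\,\omega(d)$, and (8) holds. Off $\Gamma$, only terms with $d\le\rho\le2d$ contribute to the derivatives, so

$$
|D\phi|\le K\omega(d),\qquad |D^2\phi|\le K\omega(d)/d.
$$

These bounds give $|D\phi(X)-D\phi(X')|\le K\omega(|X-X'|)$. If $|X-X'|\le d(X)/2$, use the second bound and the fact that $\omega(s)/s$ is nonincreasing. Otherwise $d(X),d(X')\le3|X-X'|$, and the first bound applies.

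Let $\beta\not\equiv0$ be smooth and supported in $(0,1)$, and let $e_1\in\mathbb R^m$ be a unit vector. Define

$$
b(z)=\kappa\sum_ih_i\chi_i(z),\qquad
V(t,x)=\sum_i\varepsilon_i\,\beta(t/h_i)\,\chi_i(z)\,\big(e_1,\ e_1\cdot\nabla_y\Phi_i(t,y)\big).
$$

The function $b$ is smooth, because $h_ir_i^{-k}\to0$ for every $k$. Each term of $V$ is smooth, because $\Phi_i$ is a polynomial for $0\le t\le h_i$. Choose $\varepsilon_i>0$ so small that the series converges with all derivatives on bounded sets. Both $b$ and $V$ then vanish to infinite order on $\{z=0\}$.

Take $U=\{*\}\cup(\mathbb Z_N\times\{+,-\})$ and

$$
f(t,x,*)=(0,z),\qquad
f(t,x,(j,\pm))=\big(v_j,\ \ell_j\cdot y-b(z)+\phi(t,x)\big)\pm V(t,x).
$$

Hypothesis $(\mathrm{H2})_\omega$ holds, and $(\bar x,\bar u)\equiv(0,*)$ is an admissible process. Each $x_i$ is an admissible relaxed trajectory: mix $(l,+)$ and $(l,-)$ equally when $t/h_i\in(l,l+1)$.

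**Step 4: Each $x_i$ has a neighborhood containing no admissible ordinary trajectory.** Fix $i$. Suppose that $(x,u)$ is admissible and that $\|x-x_i\|$ is sufficiently small, depending on $i$. The Lipschitz function

$$
\Psi(t)=z(t)-\Phi_i(t,y(t))
$$

satisfies $\Psi(0)=\Psi(1)$.

At almost every time when $u(t)=*$, we have $\dot\Psi=z-\partial_t\Phi_i>0$.

When $u(t)=(j,\pm)$, the term $V$ contributes nothing to $\dot\Psi$. So (7) gives

$$
\dot\Psi\ge\frac{h_i}2S_j(t/h_i)-\frac K{h_i}|y-y_i|^2+\phi(t,x).
$$

Near the graph of the Lipschitz arc $x_i$, the distance $d(t,x)$ is comparable to $|x-x_i(t)|$. Since $\omega(d)/d\to\infty$, (8) shows that $\phi$ dominates the negative quadratic term. This is the only place where we use that $\omega$ is not a Lipschitz modulus. We obtain

$$
\dot\Psi\ge\frac{h_i}2S_j(t/h_i)+|x-x_i|^2 .
$$

Thus $\dot\Psi\ge0$ a.e., and so $\dot\Psi=0$ a.e. It follows that $u\ne*$ a.e., that $x=x_i$, and that $j=0$ a.e. on $(0,h_i)$. On that interval,

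$$
v_0=\dot y_i=\dot y=v_0\pm\varepsilon_i\beta(t/h_i)e_1\quad\text{a.e.},
$$

which contradicts $\beta\not\equiv0$.

**Step 5: The cost.** Let $L\ge0$ be a smooth function whose zero set is $\Gamma$. Let $m_i$ be the infimum of $\int_0^1L(t,x(t))\,dt$ over admissible ordinary trajectories with $\|x\|\le1$ and $z(0)\in\operatorname{supp}\chi_i$.

We claim that $m_i>0$. Otherwise, by the Arzelà–Ascoli theorem, a sequence of such trajectories converges uniformly to an arc whose graph lies in $\Gamma$. By connectedness and the condition on $z(0)$, that arc is $x_i$. This contradicts Step 4.

Choose $0<\gamma_i<\min\{m_i,h_i\}$ and set

$$
g(x(0),x(1))=-\sum_i\gamma_i\chi_i(z(0)).
$$

This function is smooth. Every admissible ordinary trajectory with $\|x\|\le1$ has $J(x)\ge0=J(\bar x)$, whereas $J(x_i)=-\gamma_i<0$. So there is a Type A gap at $\bar x$.

**Step 6: The abnormal pairs.** The functions $b$, $\phi$ and $V$ vanish along $\bar x$, together with their first derivatives. Let $(p,\mu)$ be an abnormal pair.

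Condition (iv) gives $p_y\cdot v_j\le0$ for all $j$. The $v_j$ span $\mathbb R^m$ and sum to zero, so $p_y\equiv0$. As in Section 4.1, the relations $-\dot p_z=\mu_t(\{*\})p_z$ and $p_z(0)=p_z(1)\ne0$ give $\mu_t(\{*\})=0$ a.e.

Put $\lambda_j(t)=\mu_t(\{(j,+),(j,-)\})$. The $y$-components of (i) and (ii) give

$$
\sum_j\lambda_jv_j=0,\qquad\sum_j\lambda_j\ell_j=0 .
$$

By (5), $\lambda_j=1/N$ for every $j$. Thus $\operatorname{supp}\mu_t$ has at least $N=2n-1$ points. For two points of the support with indices $j$ and $j+1$, the left side of (v) equals $p_z\ne0$, by (4). ∎

## 6. A Special Case: Endpoint Costs

The problems of [10] have $L=0$. Thms. 2.1, 3.1(a) and 3.2 apply to this case as they stand. Thm. 3.1(b) transfers to it with one additional state variable.

**Corollary 6.1.** *Let $n\ge3$, and let $\omega$ be as in Thm. 3.1(b). There is a problem in $\mathbb R^n$ with $L=0$, smooth $g$, finite $U$, a linear subspace $C$, and $f$ satisfying $(\mathrm{H2})_\omega$, which has a Type A gap at a trajectory $\bar x$ with the following property. Every abnormal pair uses at least $2n-3$ controls at a.e. time.*

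*If $n\ge5$, then no relaxed process that mixes $n+1$ controls and has trajectory $\bar x$ satisfies the relaxed Maximum Principle in abnormal form.*

*Proof.* Take the problem of Thm. 3.1(b) in dimension $n-1$. Adjoin a state $w$ with $\dot w=L(t,x)$, $w(0)=0$ and $w(1)$ free, and use the cost $g+w(1)$. The Type A gap persists.

In an abnormal pair, $p_w$ is constant by (ii) and vanishes at $t=1$ by (iii). The remaining components therefore form an abnormal pair for the original problem, which needs $2(n-1)-1$ controls. Finally, $2n-3>n+1$ when $n\ge5$. ∎

For endpoint costs and $n\geq2$, the optimal number under (H2) is thus exactly $n$. Under (H1) it lies between $\max\{n,2n-3\}$ and $2n-1$; we have not determined its exact value in that subclass.
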